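\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\var}{\mathrm{var}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\textbf{Robust confidence intervals for the mean without random smoothing}

\bigskip
Abstract
\end{center}

Longla and Peligrad obtained normal confidence intervals for the mean of a stationary sequence with unknown, possibly long, memory by weighting the data with a kernel of an auxiliary random sample. We ask whether nonrandom weights can do the same. For sequences with trivial remote past the answer depends only on the bandwidth $h_n$: nonnegative nonrandom weights with this property exist if and only if $\limsup\log(nh_n)/\log n>0$. When $nh_n\geq n^c$ we construct them from discrete logarithms in finite fields. They use $O(nh_n)$ observations and give intervals of the same order of length as the random weights. When $nh_n=n^{o(1)}$, every nonnegative design that works for independent data has, for some admissible process, coverage tending to zero along a subsequence.

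\section{Introduction and results}

Let $Y_i=Y_0\circ T^i$, $i\in\Z$, be a stationary ergodic sequence with mean $\mu$, finite variance $\sigma^2$ and sample mean $\bar Y_n$. Here $T$ is an invertible measure preserving map. Take bandwidths $h_n>0$ with
\begin{equation}
h_n\to0,\qquad m_n:=nh_n\to\infty, \label{band}
\end{equation}
and suppose that
\begin{equation}
\sqrt{m_n}\,(\bar Y_n-\mu)\to^P0. \label{rate}
\end{equation}
Longla and Peligrad (2018) draw an i.i.d.\ sample $(X_i)$, independent of the data, from a bounded density that is continuous and positive at $0$. Given a bounded symmetric density $K$, the Nadaraya--Watson weights are
\begin{equation}
w_{n,i}=K(X_i/h_n)\Big/\sum_{j=1}^nK(X_j/h_n) \label{NW}
\end{equation}
(say $1/n$ if the denominator vanishes). Their Theorem 1, applied to $Y_i-\mu$, gives
\begin{equation}
\frac{\hat\mu_n-\mu}{\|w_n\|}\Rightarrow\mathcal N(0,\sigma^2),\quad\text{where }\hat\mu_n=\sum_{i=1}^nw_{n,i}Y_i,\quad\|w_n\|^2=\sum_{i=1}^nw_{n,i}^2. \label{clt}
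\end{equation}
Thus $\hat\mu_n$ behaves as if the data were independent, even when $\bar Y_n$ has no normal limit. The weights are nonnegative and $\|w_n\|^2$ is of order $1/m_n$. If $K$ has compact support, the number of nonzero weights is of order $m_n$.

Related randomized statistics were studied by Song (2016), Leung (2022), Tempelman (2022) and Davydov and Tempelman (2022). Hamadou et al.\ (2026) extended the method to regression and showed that (\ref{rate}) is necessary. In these methods the normal law is produced by the auxiliary sample, so two analysts with the same data obtain different intervals. Song's remedy aggregates many draws and guarantees a lower bound on the asymptotic coverage.

This note asks whether the auxiliary sample is needed for (\ref{clt}). One obstruction is immediate. Let $Y_k=\cos2\pi(k\alpha+U)$ with $\alpha$ irrational and $U$ uniform on $[0,1]$. Then (\ref{rate}) holds, but every nonrandom linear statistic has a scaled arcsine law. We shall therefore work with regular sequences.

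We call $(Y_i)$ \emph{regular} if there is an increasing filtration $\mathcal F_k=T^{-k}\mathcal F_0$ such that $\bigcap_k\mathcal F_k$ is trivial and $Y_0$ is measurable for $\mathcal F_\infty=\bigvee_k\mathcal F_k$. No rate is involved. Strongly mixing sequences, stationary aperiodic Harris chains and all stationary functions of i.i.d.\ sequences are regular. Let $\mathcal C(h)$ be the class of regular sequences with finite variance that satisfy (\ref{rate}).

A \emph{design} is a nonrandom real array $(w_{n,i})_{1\le i\le n}$ with row sums $1$. It is \emph{valid} if (\ref{clt}) holds for every sequence in $\mathcal C(h)$. Condition (\ref{band}) is assumed throughout. Our main result is the following.

\begin{theorem}
\label{main} A valid design with nonnegative weights exists if and only if
\[
\limsup_{n\to\infty}\frac{\log(nh_n)}{\log n}>0.
\]
\end{theorem}

Both directions hold in stronger forms. For polynomial bandwidths, removing the randomness costs only constant factors.

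\begin{theorem}
\label{exist} Assume that $m_n\ge n^c$ for some $c>0$ and all large $n$. There is a nonnegative design which, for large $n$, has at most $5m_n$ nonzero weights and satisfies
\[
\frac1{5m_n}\le\|w_n\|^2\le\frac9{m_n},
\]
such that $(\hat\mu_n-\bar Y_n)/\|w_n\|\Rightarrow\mathcal N(0,\sigma^2)$ for every regular sequence with finite variance. In particular, the design is valid.
\end{theorem}

\begin{corollary}
\label{ci} For this design put $\hat\sigma_n^2=\sum_iw_{n,i}(Y_i-\hat\mu_n)^2$. For every sequence in $\mathcal C(h)$ with $\sigma>0$, the interval $\hat\mu_n\pm z_{\alpha/2}\hat\sigma_n\|w_n\|$ covers $\mu$ with probability tending to $1-\alpha$.
\end{corollary}

Under a bound on $\var(\bar Y_n)$ there is a closed formula. Fix an integer $d\ge2$. For a prime $q$, let $N=q^d-1$ and let $g$ generate the multiplicative group of the field $\F_{q^d}$. For $a\in\F_q$ define $s_a\in\{1,\dots,N-1\}$ by $g^{s_a}=g+a$. From a record of length $2N$ compute
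\begin{equation}
\hat\mu_{(q)}=\frac1q\sum_{a\in\F_q}\Big[\frac{s_a}N\,Y_{s_a}+\Big(1-\frac{s_a}N\Big)Y_{s_a+N}\Big]. \label{formula}
\end{equation}

\begin{theorem}
\label{explicit} For every regular sequence with finite variance and $\var(\bar Y_n)=o(n^{-1/d})$,
\[
\sqrt{3q/2}\,(\hat\mu_{(q)}-\mu)\Rightarrow\mathcal N(0,\sigma^2)\quad\text{as }q\to\infty.
\]
\end{theorem}

For the converse, say that a design \emph{breaks down} on $(Y_i)$ if $|\hat\mu_n-\mu|/\|w_n\|\to\infty$ in probability along a subsequence. Every interval $\hat\mu_n\pm O_P(\|w_n\|)$ then has coverage tending to $0$ along that subsequence. Validity for i.i.d.\ signs already forces
\begin{equation}
\max_i|w_{n,i}|=o(\|w_n\|), \label{negl}
\end{equation}
as we check at the end of Section 3.

\begin{theorem}
\label{no} Assume that $m_n=n^{o(1)}$. Consider a design that satisfies (\ref{negl}) and one of the following conditions:

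(i) the weights are nonnegative;

(ii) the number of nonzero weights is $O(\|w_n\|^{-2})$.

\noindent Then it breaks down on some sequence in $\mathcal C(h)$ which is a function of an i.i.d.\ sequence. If $m_n=o(\log n)$, this sequence can be taken Gaussian.
\end{theorem}

The size of $\|w_n\|$ is unrestricted here, so accepting a slower rate does not help. Case (ii) shows that negative weights do not help either, if $s$ observations are to give precision $s^{-1/2}$.

Finally, two obvious ways of removing the randomness fail at every bandwidth.

\begin{proposition}
\label{frozen} For almost every realization of $(X_i)$, the design (\ref{NW}) breaks down on some Gaussian sequence in $\mathcal C(h)$, which may depend on the realization. So does every design with $\|w_n\|\to0$ whose rows are supported by arithmetic progressions of step at least $2$.
\end{proposition}

Let us compare with earlier nonrandomized results. Block sampling gives intervals under long memory for specified classes of functionals of linear or Gaussian processes (Zhang et al., 2013; Bai et al., 2016). Limit theorems for general weighted sums are known under mixing or association (Peligrad and Utev, 1997) and for linear processes (Abadir et al., 2014). The closest in its hypotheses is the theorem of Peligrad and Wu (2010). Under a regularity condition with no rate, it gives a normal limit for Fourier sums at almost every frequency, but it does not apply to the mean.

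Several of our tools are borrowed. Lemma \ref{L1} uses the martingale method of Gordin (1969) and Hannan (1973). The sets $\{s_a\}$ are those of Bose and Chowla (1962). Their Fourier coefficients were bounded by Katz (1989); see Chung (1989) and Bourgain et al.\ (2011) for applications. Akavia (2010) approximated the Fourier transform of a progression modulo $n$ within $\varepsilon$, using a number of points polynomial in $\log n$ and $1/\varepsilon$. We need $O(\varepsilon^{-2})$ points with no logarithmic loss, which is the purpose of Lemma \ref{L3}. Our category argument is a form of Banach's continuity principle (for category methods in limit theory see Voln\'y, 1990), and the moment bounds (\ref{lower}) are of the type used by Welch (1974).

Section 2 contains the constructions and Section 3 the negative results. Examples are given in Section 4 and limitations are discussed in Section 5.

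We write $e(t)=e^{2\pi\mathrm it}$. For a finitely supported sequence $v$ on $\Z$, we put $\widetilde v(\theta)=\sum_kv_ke(k\theta)$. The \emph{tent} of integer width $\ell\ge1$ is $\Lambda_\ell(k)=(1-|k|/\ell)_+$. Its transform is the Fej\'er kernel, so $\widetilde\Lambda_\ell\ge0$ and $\widetilde\Lambda_\ell(0)=\ell$.

\section{Proof of Theorems \ref{exist} and \ref{explicit}}

We first reduce the problem to Fourier analysis.

\begin{lemma}
\label{L1} Let $w_n\neq0$ and $u_n$ be finitely supported real sequences with $\|u_n\|=o(\|w_n\|)$. Assume (\ref{negl}) and
\begin{gather}
\sup_\theta|\widetilde w_n(\theta)-\widetilde u_n(\theta)|=O(\|w_n\|), \label{flat}\\
\sum_iw_{n,i}w_{n,i+k}=o(\|w_n\|^2)\quad\text{for each }k\ne0. \label{lag}
\end{gather}
Then, for every regular sequence with finite variance,
\[
\|w_n\|^{-1}\sum_i(w_{n,i}-u_{n,i})(Y_i-\mu)\Rightarrow\mathcal N(0,\sigma^2).
\]
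\end{lemma}

\textbf{Proof.} Let $P_k=E(\cdot|\mathcal F_k)-E(\cdot|\mathcal F_{k-1})$. By regularity, the finite sums $\sum_{|k|\le r}P_kF$ with $F\in L_2$ are dense among the centered elements of $L_2(\mathcal F_\infty)$, and also of $L_1(\mathcal F_\infty)$. Consequently, if $\sum_i|c_{n,i}|=O(1)$ and $\max_i|c_{n,i}|\to0$, then
\begin{equation}
\sum_ic_{n,i}(V\circ T^i-EV)\to0\text{ in }L_1\quad\text{for every }V\in L_1(\mathcal F_\infty). \label{lln}
\end{equation}
Indeed, it suffices to take $V=P_kF$. The summands are then orthogonal, and $\sum_ic_{n,i}^2\to0$.

Put $b_n=(w_n-u_n)/\|w_n\|$. Then $\max_i|b_{n,i}|\to0$ and $\sum_ib_{n,i}b_{n,i+k}\to1_{\{k=0\}}$. By (\ref{flat}) and the spectral theorem,
\[
\Big\|\sum_ib_{n,i}F\circ T^i\Big\|_2\le C\|F\|_2
\]
for all $n$ and $F\in L_2$. It is therefore enough to obtain the limit $\mathcal N(0,EF^2)$ for $\sum_ib_{n,i}F\circ T^i$ when $F=\sum_{|k|\le r}P_kF$.

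Write $P_kF=D_k\circ T^k$, so that $P_0D_k=D_k$. Then
\[
\sum_ib_{n,i}F\circ T^i=\sum_i\Delta_{n,i},\qquad\Delta_{n,i}=\sum_{|k|\le r}b_{n,i-k}D_k\circ T^i,
\]
and the $\Delta_{n,i}$ are martingale differences. We have $\Delta_{n,i}^2\le\beta_{n,i}V\circ T^i$, where $V=\sum_kD_k^2$ and $\beta_{n,i}=\sum_{|k|\le r}b_{n,i-k}^2$. Since $\sum_i\beta_{n,i}=O(1)$ and $\max_i\beta_{n,i}\to0$, Lindeberg's condition holds, and so $E\max_i\Delta_{n,i}^2\to0$. By (\ref{lln}),
\[
\sum_i\Delta_{n,i}^2=\sum_{k,l}\sum_ib_{n,i-k}b_{n,i-l}(D_kD_l)\circ T^i\to^P\sum_kED_k^2=EF^2.
\]
These two facts give the normal limit by Theorem 2.3 of McLeish (1974). $\square$

\bigskip

We use the following estimate of Katz (1989). \emph{If $d\ge2$, $\F_{q^d}=\F_q(\zeta)$ and $\chi$ is a nontrivial multiplicative character of $\F_{q^d}$, then}
\begin{equation}
\Big|\sum_{a\in\F_q}\chi(\zeta+a)\Big|\le(d-1)\sqrt q. \label{katz}
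\end{equation}
For such a $\zeta$, a generator $g$ and an integer $\tau$, define
\[
D(\zeta,\tau)=\{k\in\Z:\ g^{k-\tau}\in\zeta+\F_q\}.
\]
This set is a union of $q$ residue classes modulo $N=q^d-1$.

\begin{lemma}
\label{L2} If $\Phi:\Z\to\mathbb C$ vanishes outside $(-N,N)$ and $\widetilde\Phi\ge0$, then
\[
\Big|\frac1q\sum_{k\in D(\zeta,\tau)}\Phi(k)-\frac1N\sum_{k\in\Z}\Phi(k)\Big|\le\frac{d-1}{\sqrt q}\,\Phi(0).
\]
\end{lemma}

\textbf{Proof.} The indicator of $D(\zeta,\tau)$ equals $N^{-1}\sum_{l=0}^{N-1}c_le(lk/N)$, where
\[
c_l=e(-l\tau/N)\sum_a\chi_l(\zeta+a),\qquad\chi_l(g^k)=e(-lk/N).
\]
We have $c_0=q$, and (\ref{katz}) bounds the other coefficients. The difference in the statement is thus at most $(d-1)q^{-1/2}$ times
\[
\frac1N\sum_{l=0}^{N-1}\widetilde\Phi(l/N)=\sum_{k\in N\Z}\Phi(k)=\Phi(0).\qquad\square
\]

\textbf{Proof of Theorem \ref{explicit}.} Let $D=D(g,0)$. The weights in (\ref{formula}) are $w_i=q^{-1}\Lambda_N(i-N)1_D(i)$. Put $u_i=N^{-1}\Lambda_N(i-N)$. Lemma \ref{L2}, applied to $\Phi(k)=\Lambda_N(k)e(k\theta)$ and to $\Phi=\Lambda_N^2$, gives
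\[
\sup_\theta|\widetilde w(\theta)-\widetilde u(\theta)|\le\frac{d-1}{\sqrt q},\qquad q\|w\|^2\to\frac23.
\]
Also $\max_iw_i\le1/q$ and $\|u\|^2\le1/N=o(1/q)$.

For $0<|k|<N$, the equation $g+a=g^k(g+b)$ has at most one solution $(a,b)\in\F_q^2$. Indeed, subtracting two solutions would give $g^k\in\F_q$. Then $g(1-g^k)\in\F_q$, which is impossible since $g^k\ne1$ and $g\notin\F_q$. Hence $\sum_iw_iw_{i+k}\le2/q^2$, and Lemma \ref{L1} applies.

Finally, $\sum_iu_iY_i$ is an average of $N$ translates of $\bar Y_N$. Its variance is at most $\var(\bar Y_N)=o(1/q)$, and the theorem follows. $\square$

\bigskip

Theorem \ref{exist} requires two more steps. The number of points must be freed from the length of the interval. Also, since (\ref{rate}) holds only in probability, we must approximate the uniform weights themselves rather than a tent. For the first step we sample many copies of a tent in a much larger group and fold them back. The randomness in the next lemma serves only to select a design.

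\begin{lemma}
\label{L3} Let $q$ and $d$ be primes with $N=q^d-1\ge4\ell$. On a finite probability space there are integers $J_a$ and masses $0\le M_a\le8\ell/q$, $a\in\F_q$, such that for every outcome
\begin{equation}
\sup_\theta\Big|\sum_aM_ae(J_a\theta)-\widetilde\Lambda_\ell(\theta)\Big|\le\frac{8d\ell}{\sqrt q}. \label{tent}
\end{equation}
Moreover, for all integers $i,j$ and all $a\ne b$,
\begin{equation}
E[M_a;J_a=i]=\frac{\Lambda_\ell(i)}q,\qquad E[M_aM_b;J_a=i,J_b=j]\le\frac{2\Lambda_\ell(i)\Lambda_\ell(j)}{q^2}. \label{pairs}
\end{equation}
\end{lemma}

\textbf{Proof.} Let $R=\lfloor N/(4\ell)\rfloor$, so that $N/R\le8\ell$. Write each integer uniquely as $k=2\ell r+i$ with $-\ell<i\le\ell$, and set
\[
\pi(k)=i,\qquad\Phi_\theta(k)=\Lambda_R(r)\Lambda_\ell(i)e(i\theta).
\]
The function $\Phi_\theta$ vanishes outside $(-N/2,N/2)$, and $\Phi_\theta(0)=1$. Its transform is
\[
\widetilde\Phi_\theta(t)=\widetilde\Lambda_R(2\ell t)\,\widetilde\Lambda_\ell(t+\theta)\ge0.
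\]
Choose $\zeta$ uniformly in $\F_{q^d}\setminus\F_q$ and, independently, $\tau$ uniformly modulo $N$. Since $d$ is prime, $\F_q(\zeta)=\F_{q^d}$. Let $k_a\in(-N/2,N/2]$ solve $g^{k_a-\tau}=\zeta+a$, and put
\[
J_a=\pi(k_a),\qquad M_a=\frac N{qR}\,\Phi_0(k_a).
\]
Then $0\le M_a\le8\ell/q$. As $\sum_k\Phi_\theta(k)=R\widetilde\Lambda_\ell(\theta)$, multiplying the inequality of Lemma \ref{L2} for $\Phi_\theta$ by $N/R$ gives (\ref{tent}).

Each $k_a$ is uniform on $N$ values. For $a\ne b$, the event $\{k_a=x,k_b=y\}$ requires $\zeta+a=g^{x-y}(\zeta+b)$. This allows at most one $\zeta$, and then at most one $\tau$. Its probability is therefore at most $1/(N(q^d-q))\le2/N^2$. Since $\sum_{k:\pi(k)=i}\Phi_0(k)=R\Lambda_\ell(i)$, we obtain (\ref{pairs}). $\square$

\bigskip

\textbf{Proof of Theorem \ref{exist}.} We take $n$ large and drop it from the subscripts. Let $u=n^{-1}1_{\{1,\dots,n\}}$.

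We first decompose $u$ into tents. For $J\ge1$,
\[
1_{\{1,\dots,2^J-1\}}(k)=\frac12\sum_{j=0}^{J-1}\big[\Lambda_{2^j}(k-2^j)+\Lambda_{2^j}(k-2^J+2^j)\big].
\]
Indeed, by downward induction on $i$, the terms with $j\ge i$ add up to $\min\{1,k/2^i,(2^J-k)/2^i\}_+$. Cut $\{1,\dots,n\}$ into intervals whose lengths are distinct powers of $2$. Apply the identity to each interval, and cover its last point by a translate of $\Lambda_1$. We obtain
\[
u_k=\frac1n\sum_\nu\alpha_\nu\Lambda_{\ell_\nu}(k-x_\nu),\qquad\alpha_\nu\in\{1/2,1\},
\]
with $O(\log^2n)$ terms, all supported in $\{1,\dots,n\}$. Summing over $k$ gives $\sum_\nu\ell_\nu\le2n$. An interval of length $2^J$ contributes $O(2^{J/2})$ to $\sum_\nu\sqrt{\ell_\nu}$, so this sum is $O(\sqrt n)$.

Fix a prime $d>2/c$. By Bertrand's postulate there are primes
\[
q_\nu\in[Q_\nu,2Q_\nu],\qquad Q_\nu=\max(m\ell_\nu/n,\sqrt m).
\]
Then $q_\nu^d-1\ge n^{cd/2}-1\ge4n$. Apply Lemma \ref{L3} to each pair $(\ell_\nu,q_\nu)$, independently for different $\nu$. Translate the points by $x_\nu$ and multiply the masses by $\alpha_\nu/n$. List all the resulting atoms as $(J_p,M_p)$, and let $v_i=\sum_{p:J_p=i}M_p$.

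The sequence $v$ is supported in $\{1,\dots,n\}$. Each atom has mass at most $8/m$, and the number of atoms is
\[
\sum_\nu q_\nu\le4m+O(\sqrt m\log^2n)\le5m.
\]
By (\ref{tent}), for every outcome,
\begin{equation}
\sup_\theta|\widetilde v(\theta)-\widetilde u(\theta)|\le\frac{8d}{\sqrt{mn}}\sum_\nu\sqrt{\ell_\nu}=O(m^{-1/2}). \label{vu}
\end{equation}

Now put $\Gamma(k)=\sum_{p\ne p'}M_pM_{p'}1_{\{J_{p'}-J_p=k\}}$. Using (\ref{pairs}) within each tent, and independence between tents, we get
\[
E\Gamma(k)\le2\sum_iu_iu_{i+k}\le2/n.
\]
We fix an outcome for which
\begin{equation}
\sum_{k\in\Z}2^{-|k|}\Gamma(k)\le6/n. \label{choice}
\end{equation}
From here on nothing is random except the data.

By (\ref{vu}), $V=\sum_iv_i=1+O(m^{-1/2})$. The design is $w=v/V$. The Cauchy--Schwarz inequality gives $\|w\|^2\ge1/(5m)$. On the other hand,
\[
\|v\|^2=\sum_pM_p^2+\Gamma(0)\le8V/m+6/n,
\]
so $\|w\|^2\le9/m$, because $m=o(n)$.

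It remains to check the hypotheses of Lemma \ref{L1}. We have $\|u\|^2=1/n=o(1/m)$. From $v_i^2\le8v_i/m+\Gamma(0)$ we get $v_i\le8/m+\sqrt{6/n}=o(m^{-1/2})$, which is (\ref{negl}). Since $|\widetilde w-\widetilde v|\le|1-V|$, (\ref{vu}) gives (\ref{flat}). For $k\ne0$,
\[
\sum_iv_iv_{i+k}=\Gamma(k)\le6\cdot2^{|k|}/n=o(1/m),
\]
which is (\ref{lag}). Lemma \ref{L1} yields the limit for $\hat\mu_n-\bar Y_n$. Under (\ref{rate}) we may replace $\bar Y_n$ by $\mu$. $\square$

\bigskip

Corollary \ref{ci} follows, since (\ref{lln}) applied to $Y_0$ and $Y_0^2$ gives $\hat\sigma_n^2\to^P\sigma^2$. The same argument allows (\ref{formula}) to be studentized.

\section{Proof of Theorems \ref{no} and \ref{main}}

Put $a_n=w_n/\|w_n\|$, extended by zero to $\Z$, and $A_n=\widetilde a_n$. We show that if the design does not break down, then the $L_{2k}$ norms of $A_n$ are asymptotically bounded by a constant independent of $k$. Either of the conditions (i) and (ii) excludes this.

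Let $(\eta_j)_{j\in\Z}$ be standard normal and $(U_j)_{j\in\Z}$ uniform on $[0,1]$, all independent, and let $T$ be the shift. Let $\mathcal B$ be the space of centered $F\in L_2$ for which $(F\circ T^j)$ satisfies (\ref{rate}). These sequences are regular by the zero--one law, so they belong to $\mathcal C(h)$. Define
\[
\rho(F)=\|F\|_2+\sup_nE\min\Big(1,\frac{\sqrt{m_n}}n\Big|\sum_{j=1}^nF\circ T^j\Big|\Big),\qquad L_nF=\sum_ja_{n,j}F\circ T^j.
\]
Then $\rho(F-F')$ is a metric, and $\rho(tF)\le\rho(F)$ for $|t|\le1$. The metric is complete. Indeed, a Cauchy sequence has an $L_2$ limit. Passing to the limit for each fixed $n$ shows that it converges in $\rho$, and convergence in $\rho$ preserves (\ref{rate}). Let $\mathcal B_0$ be the closed subspace of those $F\in\mathcal B$ that lie in the closed linear span of the $\eta_j$.

\begin{lemma}
\label{L4} Let $\mathcal E$ be $\mathcal B$ or $\mathcal B_0$. If the design breaks down on no sequence $(F\circ T^j)$ with $F\in\mathcal E$, then there are $\delta\in(0,1)$ and $B\ge1$ such that
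\begin{equation}
P(|L_nF|\le B)\ge1/B\quad\text{for all }n\text{ and all }F\in\mathcal E\text{ with }\rho(F)\le\delta. \label{baire}
\end{equation}
Consequently, for all $n$ and $0<\theta\le1/2$,
\begin{equation}
|A_n(\theta)|\le\frac{B^2}\delta H(\theta),\quad\text{where }H(\theta)=1+\sup_{k\ge1}\sqrt{m_k}\,\min\Big(1,\frac1{k\theta}\Big). \label{envelope}
\end{equation}
\end{lemma}

\textbf{Proof.} The sets
\[
\mathcal E_k=\{F\in\mathcal E:\ P(|L_nF|\le k)\ge1/k\text{ for all }n\}
\]
are closed. If $F$ belonged to none of them, there would be indices $n_k$, necessarily tending to infinity, with $P(|L_{n_k}F|\le k)<1/k$. That would be a breakdown. So the sets cover $\mathcal E$, and by Baire's theorem some $\mathcal E_k$ contains a ball $\{F_0+F:\rho(F)\le\delta\}$ of $\mathcal E$.

For $\rho(F)\le\delta$, consider the events $\{|L_n(F_0+jF/(2k))|\le k\}$, $1\le j\le2k$. Their probabilities add up to at least $2$. Hence two of them occur together with probability at least $1/(2k)$, and in that case $|L_nF|\le4k^2$. This proves (\ref{baire}) with $B=4k^2$.

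For $0<r\le\theta/2$, let $(G_j)$ be a two-sided moving average of $(\eta_j)$ whose spectral measure is the uniform probability on
\[
\{t\in[-1/2,1/2]:\ \big||t|-\theta\big|\le r\}.
\]
By the spectral theorem,
\begin{equation}
\|G_1+\dots+G_k\|_2\le\min(k,1/\theta),\qquad\|G_1-G_0\|_2\le3\pi\theta. \label{G}
\end{equation}
Also, for every finitely supported real sequence $b$,
\begin{equation}
\var\Big(\sum_jb_jG_j\Big)\to|\widetilde b(\theta)|^2\quad\text{as }r\to0. \label{narrow}
\end{equation}
By (\ref{G}), $F=\delta G_0/H(\theta)$ belongs to $\mathcal B_0$ and $\rho(F)\le\delta$. The variable $L_nF$ is centered normal, so (\ref{baire}) bounds its standard deviation by $B^2$. Letting $r\to0$ gives (\ref{envelope}). $\square$

\bigskip

The bound (\ref{envelope}) blows up as $\theta\to0$, because a slow wave disturbs the sample means. To obtain a better bound we switch the wave on only rarely, and let each burst sum to zero. Any given sample mean is then unaffected with high probability, but the design still detects the wave.

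\begin{lemma}
\label{L5} Assume (\ref{negl}), and assume (\ref{baire}) for $\mathcal E=\mathcal B$. There is a constant $C_0$ such that, for every $\theta_0\in(0,1/2)$,
\[
\limsup_{n\to\infty}\ \max_{\theta_0\le\theta\le1/2}|A_n(\theta)|\le C_0.
\]
\end{lemma}

\textbf{Proof.} Put $\kappa=\delta/4$ and $\varepsilon=\delta/22$. Let
\[
\xi_j=1\{\min(U_j,\dots,U_{j+\ell-1})\le p\},\quad\text{where }1-(1-p)^\ell=\kappa.
\]
Then $E\xi_j=\kappa$. Fix $\ell$ so large that $P(\xi_0\ne\xi_1)\le2p\le\theta_0^2$.

Let $\theta_n$ maximize $|A_n|$ on $[\theta_0,1/2]$. Take $(G_j)$ as above with $\theta=\theta_n$, and set
\[
F=\frac\varepsilon{\theta_n}(\xi_1G_1-\xi_0G_0).
\]
By (\ref{G}) and the independence of $(\xi_j)$ and $(G_j)$,
\[
\|F\|_2\le\varepsilon(3\pi\theta_n+\theta_0)/\theta_n\le11\varepsilon.
\]
The partial sums of $(F\circ T^j)$ telescope. They are bounded in $L_2$, so $F\in\mathcal B$. Each of them vanishes with probability at least $1-2\kappa$, so $\rho(F)\le11\varepsilon+2\kappa=\delta$.

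Summation by parts gives $L_nF=\varepsilon\theta_n^{-1}\sum_j(a_{n,j-1}-a_{n,j})\xi_jG_j$. Keep $n$ fixed, condition on $(\xi_j)$ and let $r\to0$. By (\ref{narrow}), $L_nF$ converges in law to $\varepsilon|Z_n|\eta_0$, where
\[
Z_n=\theta_n^{-1}\sum_j(a_{n,j-1}-a_{n,j})e(j\theta_n)\xi_j.
\]
Thus (\ref{baire}) gives $P(\varepsilon|Z_n||\eta_0|\le B)\ge1/B$. Since $P(|\eta_0|\le1/(2B))\le1/(2B)$,
\begin{equation}
P(|Z_n|\le y)\ge\frac1{2B},\qquad y=2B^2/\varepsilon. \label{Z}
\end{equation}
On the other hand,
\[
x_n:=|EZ_n|=\kappa\,\frac{|e(\theta_n)-1|}{\theta_n}\,|A_n(\theta_n)|\ge4\kappa|A_n(\theta_n)|.
\]
The numbers $x_n$ are bounded, by (\ref{envelope}). Let $x=\limsup_nx_n$.

Multiply $Z_n$ by a unimodular constant so that its mean becomes $x_n$, and take the real part. We obtain $x_n+W_n$, where $W_n=\sum_jc_{n,j}(\xi_j-\kappa)$. Here $\sum_jc_{n,j}^2\le4/\theta_0^2$, and $\max_j|c_{n,j}|\to0$ by (\ref{negl}). As $(\xi_j)$ is bounded and $\ell$-dependent, the $k$th cumulant of $W_n$ is at most $C_{k,\ell}\sum_j|c_{n,j}|^k$ in absolute value. The variances are therefore bounded, and all higher cumulants tend to $0$.

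Along a subsequence, then, $x_n\to x$ and $W_n\Rightarrow W$, where $W$ is centered normal and possibly degenerate. By (\ref{Z}), $P(|x+W|\le y)\ge1/(2B)$.

Suppose that $x>2y$. Then $W$ is not degenerate. Every centered normal density is at most $1/(4|t|)$ at the point $t$, so $P(|x+W|\le y)\le y/x$. In all cases, therefore, $x\le2By$. We may take $C_0=B^3/(\varepsilon\kappa)$, which does not depend on $\theta_0$. $\square$

\bigskip

\textbf{Proof of Theorem \ref{no}.} All integrals without limits are over $[-1/2,1/2]$. We claim that for some constant $C_1$,
\begin{equation}
\liminf_{n\to\infty}\int|A_n|^{2k}\ge k!/C_1^k\quad\text{for every }k\ge1. \label{lower}
\end{equation}
In case (i), expand the integral as a sum over $i_1+\dots+i_k=j_1+\dots+j_k$. All terms are nonnegative. Keep those in which the $i$'s are distinct and the $j$'s are a permutation of them. They contribute at least $k!\big(1-\binom k2\max_ia_{n,i}^2\big)$, which tends to $k!$.

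In case (ii), let $s_n\le C_1\|w_n\|^{-2}$ be the number of nonzero weights. It tends to infinity by (\ref{negl}). The polynomial $A_n^k$ has at most $\binom{s_n+k-1}k$ nonzero coefficients, and their sum is $\|w_n\|^{-k}$. By the Cauchy--Schwarz inequality,
\[
\int|A_n|^{2k}\ge(s_n/C_1)^k\Big/\binom{s_n+k-1}k\to k!/C_1^k.
\]
This proves (\ref{lower}).

Suppose that the design breaks down for no $F\in\mathcal B$. Since $m_n=n^{o(1)}$, we have $H(\theta)=O(\theta^{-\gamma})$ for every $\gamma>0$. Hence all powers of $H$ are integrable. As $|A_n|$ is even, Lemmas \ref{L4} and \ref{L5} give
\[
\limsup_{n\to\infty}\int|A_n|^{2k}\le C_0^{2k}+2(B^2/\delta)^{2k}\int_0^{\theta_0}H^{2k}.
\]
Let $\theta_0\to0$ and compare with (\ref{lower}). We get $k!\le(C_1C_0^2)^k$ for all $k$, which is false.

Now let $m_n=o(\log n)$, and suppose only that the design breaks down for no $F\in\mathcal B_0$. For every $\gamma>0$, (\ref{envelope}) then gives $|A_n(\theta)|^2\le C_\gamma+\gamma\log(1/|\theta|)$. By Minkowski's inequality and (\ref{lower}),
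\[
(k!)^{1/k}/C_1\le C_\gamma+\gamma\,(2\cdot k!)^{1/k}.
\]
This is false for $\gamma=1/(4C_1)$ and large $k$. $\square$

\bigskip

\textbf{Proof of Proposition \ref{frozen}.} Lemma \ref{L4} holds for every bandwidth, and $H(1/4)<\infty$. It therefore suffices to show that $A_n^*=\max_{1/4\le\theta\le1/2}|A_n(\theta)|$ is unbounded. For a progression of step $s\ge2$, we have $|A_n(\lfloor s/2\rfloor/s)|=1/\|w_n\|\to\infty$.

For the weights (\ref{NW}), put $K_i=K(X_i/h_n)$. These variables are bounded and i.i.d., with $EK_i=O(h_n)$ and $EK_i^2\sim Ch_n$ for some $C>0$. In particular $\sum_{i\le n}K_i^2/m_n\to^PC$. Fix distinct $\theta_1,\dots,\theta_r$ in $(1/4,1/2)$. By Lindeberg's theorem, the variables
\[
\mathrm{Re}\,A_n(\theta_j)=\sum_{i\le n}K_i\cos(2\pi i\theta_j)\Big/\Big(\sum_{i\le n}K_i^2\Big)^{1/2},\qquad1\le j\le r,
\]
converge jointly to independent $\mathcal N(0,1/2)$ variables. As $r$ is arbitrary, $A_n^*\to\infty$ in probability, and hence almost surely along a subsequence. $\square$

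\bigskip

\textbf{Proof of Theorem \ref{main}.} If the upper limit is positive, then $m_n\ge n^c$ on an infinite set $I$, for some $c>0$. The proof of Theorem \ref{exist} applies along $I$. For a general large $n$, use the row with the largest index in $I\cap[1,n]$. This design is valid.

If the upper limit is zero, then $m_n=n^{o(1)}$. Suppose that a nonnegative design is valid. I.i.d.\ symmetric signs belong to $\mathcal C(h)$, so $\prod_i\cos(ta_{n,i})\to e^{-t^2/2}$ uniformly on compact sets. The product vanishes at $t=\pi/(2\max_i|a_{n,i}|)$, and therefore (\ref{negl}) holds. Theorem \ref{no} now contradicts validity. $\square$

\section{Applications to sequences with long memory}

We return to the three kinds of examples treated by Longla and Peligrad.

\bigskip

\textbf{Example 1. Decay of the covariances.} Let $(Y_k)$ be regular, with $\mathrm{cov}(Y_0,Y_k)=O(k^{-\beta})$ for some $0<\beta<1$. Then $\var(\bar Y_n)=O(n^{-\beta})$. Corollary \ref{ci} applies with $h_n=n^{c-1}$ for any $0<c<\beta$, and Theorem \ref{explicit} applies with any $d>1/\beta$. When $\beta>4/5$, this includes the order $h_n\asymp n^{-1/5}$ recommended for random smoothing.

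For covariances of order $1/\log k$, random smoothing is used with $nh_n=o(\log n)$. At such bandwidths, no nonnegative design satisfying (\ref{negl}) gives (\ref{clt}) even for all the Gaussian members of $\mathcal C(h)$.

\bigskip

\textbf{Example 2. Functions of linear processes.} Let $(\varepsilon_j)$ be i.i.d., centered and square integrable, and let $Z_k=\sum_jc_j\varepsilon_{k-j}$ with $\sum_jc_j^2<\infty$. Every sequence $Y_k=\phi(Z_k)$ is regular. Suppose, for instance, that $(Z_k)$ is Gaussian with covariances $O(k^{-\beta})$, and that $E\phi^2(Z_0)<\infty$. The Hermite expansion shows that $(Y_k)$ also has covariances $O(k^{-\beta})$. The intervals of Example 1 are thus valid whatever the Hermite rank of $\phi$, although the sample mean may have a non-normal limit (Dobrushin and Major, 1979).

\bigskip

\textbf{Example 3. A reversible Markov chain.} Let $1<\beta<2$ and $p(x)=e^{-1/|x|}$, and let $\pi$ have density $(\beta-1)/(2|x|^\beta)$ on $|x|>1$. Consider the chain of Zhao et al.\ (2010), which stays at $x$ with probability $p(x)$ and otherwise jumps according to the law proportional to $(1-p)\pi$. It is an aperiodic Harris chain with invariant law $\pi$, hence regular. Let $Y_k$ be the sign of its $k$th state. By symmetry,
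\[
\mathrm{cov}(Y_0,Y_k)=\int p^k\,d\pi=O(k^{1-\beta}).
\]
The partial sums are attracted to a non-normal stable law. Nevertheless, $\sqrt{3q/2}\,\hat\mu_{(q)}\Rightarrow\mathcal N(0,1)$ for every $d>1/(\beta-1)$.

\section{Conclusion and remarks}

For regular sequences and polynomial bandwidths, the auxiliary sample can be replaced by a table of observation times and weights that depends only on $n$ and the bandwidth. The table is given by (\ref{formula}), or by a finite search for an outcome satisfying (\ref{choice}). When $nh_n=n^{o(1)}$, no nonnegative or sparse table gives (\ref{clt}).

Some restriction on the weights is needed in Theorem \ref{no}. Let $w_n'$ and $\hat\mu_n'$ come from Theorem \ref{exist} for any polynomial bandwidth. Then
\[
\bar Y_n+\frac{\hat\mu_n'-\bar Y_n}{\sqrt{m_n}\,\|w_n'\|}
\]
defines a valid design for every $(h_n)$. In the range of Theorem \ref{no} it has negative weights and is not sparse. It merely adds to the sample mean a noise manufactured from the data.

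Our limit theorems hold for each fixed process, and we claim no uniformity over $\mathcal C(h)$. They concern exact asymptotic level: under (\ref{rate}), the interval $\bar Y_n\pm m_n^{-1/2}$, which reads all the data, has coverage tending to $1$.

Two questions remain open. The first is whether Theorem \ref{exist} holds with equal nonzero weights. The second concerns the stronger condition $m_n\var(\bar Y_n)\to0$. Our Gaussian counterexamples satisfy it, so Theorem \ref{no} persists under this condition when $m_n=o(\log n)$. For the remaining sequences $m_n=n^{o(1)}$, the proof uses convergence in probability in (\ref{rate}), and we do not know the answer.

\section*{References}
\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Abadir, K., Distaso, W., Giraitis, L. and Koul, H. (2014). Asymptotic normality for weighted sums of linear processes. \emph{Econometric Theory} 30.

Akavia, A. (2010). Deterministic sparse Fourier approximation via fooling arithmetic progressions. \emph{Proceedings of COLT}.

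Bai, S., Taqqu, M. and Zhang, T. (2016). A unified approach to self-normalized block sampling. \emph{Stochastic Process. Appl.} 126.

Bose, R. C. and Chowla, S. (1962). Theorems in the additive theory of numbers. \emph{Comment. Math. Helv.} 37.

Bourgain, J., Dilworth, S., Ford, K., Konyagin, S. and Kutzarova, D. (2011). Explicit constructions of RIP matrices and related problems. \emph{Duke Math. J.} 159.

Chung, F. R. K. (1989). Diameters and eigenvalues. \emph{J. Amer. Math. Soc.} 2.

Davydov, Y. and Tempelman, A. (2022). Randomized limit theorems for stationary ergodic random processes and fields. arXiv:2201.08981.

Dobrushin, R. L. and Major, P. (1979). Non-central limit theorems for non-linear functionals of Gaussian fields. \emph{Z. Wahrsch. Verw. Gebiete} 50.

Gordin, M. I. (1969). The central limit theorem for stationary processes. \emph{Soviet Math. Dokl.} 10.

Hamadou, M.-A., Longla, M., Muia, M. N. and Hasan, M. (2026). Random weighting inference for linear regression under serial dependence of unknown form. arXiv:2605.20634.

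Hannan, E. J. (1973). Central limit theorems for time series regression. \emph{Z. Wahrsch. Verw. Gebiete} 26.

Katz, N. M. (1989). An estimate for character sums. \emph{J. Amer. Math. Soc.} 2, 197--200.

Leung, M. P. (2022). Dependence-robust inference using resampled statistics. \emph{J. Appl. Econometrics} 37.

Longla, M. and Peligrad, M. (2018). New robust confidence intervals for the mean under dependence. arXiv:1801.00175.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. \emph{Ann. Probab.} 2, 620--628.

Peligrad, M. and Utev, S. (1997). Central limit theorem for linear processes. \emph{Ann. Probab.} 25.

Peligrad, M. and Wu, W. B. (2010). Central limit theorem for Fourier transforms of stationary processes. \emph{Ann. Probab.} 38.

Song, K. (2016). Ordering-free inference from locally dependent data. Preprint.

Tempelman, A. (2022). Randomized multivariate central limit theorems for ergodic homogeneous random fields. \emph{Stochastic Process. Appl.} 143.

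Voln\'y, D. (1990). On limit theorems and category for dynamical systems. \emph{Yokohama Math. J.} 38.

Welch, L. R. (1974). Lower bounds on the maximum cross correlation of signals. \emph{IEEE Trans. Inform. Theory} 20.

Zhang, T., Ho, H.-C., Wendler, M. and Wu, W. B. (2013). Block sampling under strong dependence. arXiv:1312.5807.

Zhao, O., Woodroofe, M. and Voln\'y, D. (2010). A central limit theorem for reversible processes with nonlinear growth of variance. \emph{J. Appl. Probab.} 47.

\end{document}
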